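# Global Motion Planning in High Dimension via One Sinkhorn Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Complete motion planners have a cost exponential in the number of degrees of freedom, while the trajectory optimizers that scale well come with local guarantees. We show that under Gaussian tracking error the dimension can be removed from the exponent, for arbitrary obstacles seen only through a collision checker. The parameter that replaces it is the largest permitted detour $R$ from a reference trajectory, measured in standard deviations of the tracking error. A single Sinkhorn Step on a batch of Gaussian samples yields a *trust region* that is valid everywhere within this detour. Its translates cover the domain by $\exp(O(R^2/\varepsilon^2))$ convex cells, on each of which the safety margin is constant up to $\varepsilon R$. This count does not depend on the dimension, and its exponent is optimal. We deduce an approximation scheme for globally optimal planning with hard chance constraints, moving obstacles, and arbitrary convex limits and transition costs. Its numbers of collision checks and convex programs are nearly linear in the horizon. The first is linear in the dimension, and the second does not depend on it. Complete roadmaps of dimension-free size and near-shortest safe paths follow.

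## 1 Introduction

Motion planning has two main families of algorithms. Roadmap and grid methods find a safe path whenever one exists with some clearance, and can approach the best one [2, 3, 4]. Their worst-case size is exponential in the dimension $d$, and for probabilistic roadmaps this is necessary [5]. Trajectory optimizers handle large $d$, but they can stop on the wrong side of an obstacle.

Le, Chalvatzaki, Biess and Peters [1] introduced a gradient-free optimizer, Motion Planning via Optimal Transport (MPOT). It draws a batch from a Gaussian Process (GP) prior, probes a binary occupancy map along rotated polytopes, and turns the answers into directions by entropic optimal transport. They call this update the Sinkhorn Step. Their experiments suggest that a batch finds good modes at a cost that grows mildly with $d$. Their analysis concerns stationary points of smooth, separable objectives, and leaves the coupling between waypoints open. A recent analysis admits discontinuous costs, but its general guarantee is again stationarity [6]. This leaves a basic question: *can a batch of local probes, of a size independent of the dimension, support a global planning guarantee?*

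We show that it can when safety is measured under Gaussian tracking error. We use the directions returned by the Sinkhorn Step to describe the obstacles. A displacement that correlates weakly with almost all of these directions cannot change the safety margin much, wherever it is applied. Such displacements form a convex set that is large in Gaussian measure. Planning then reduces to a finite search over translates of this set.

Our **contribution** has three parts. *(i)* We construct a convex decomposition of dimension-free size for any obstacle set, from one parallel round of collision checks. *(ii)* We turn it into a global planner for arbitrarily long horizons, which covers the noise-averaged MPOT objective and hard kinodynamic constraints. *(iii)* We prove that the exponent in the number of cells, and the exponential dependence on $R^2$ in the number of checks, are optimal up to constants. Proofs are in Appendix A and earlier work is discussed in Appendix B.

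## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $B_R\subset\mathbb R^d$ for the closed ball of radius $R$ about the origin, and $t_+=\max(t,0)$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $Z\sim\mathcal N(0,I_d)$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

**Entropic optimal transport.** Consider $N$ points, each with probe vectors $\xi_{i1},\dots,\xi_{im}$, and a cost matrix $C\in\mathbb R^{N\times m}$. Let $W^*$ minimize
$$\langle W,C\rangle+\sum_{i,j}W_{ij}\log W_{ij}$$
over nonnegative matrices with row sums $1/N$ and column sums $1/m$. The minimizer is unique, and is obtained from $(e^{-C_{ij}})$ by positive row and column scalings [7]. The Sinkhorn Step of [1], with unit stepsize and unit regularization, is
$$S_i=N\sum_{j=1}^m W^*_{ij}\,\xi_{ij}.\tag{1}$$

**Safety under tracking error.** An *occupancy map* is a measurable function $c:\mathbb R^d\to[0,1]$, usually the indicator of the obstacles. A *check* evaluates $c$ at one point. We choose coordinates in which the tracking error is $Z$. The probability of being free at the commanded state $x$, and the *margin* of $x$, are
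$$P(x)=1-\mathbb E\,c(x+Z),\qquad M(x)=\Phi^{-1}(P(x)).$$
Thus $M(x)\ge\kappa$ is the chance constraint $\mathbb E\,c(x+Z)\le\Phi(-\kappa)$. For a half-space obstacle, $M$ is the signed distance. In general $M$ is smooth and $1$-Lipschitz [8, 9], unless it is identically $+\infty$ or $-\infty$.

**Computation.** We use real arithmetic and treat convex programs, including the transport problem, as solved exactly. We count checks and convex programs. All remaining work is polynomial in $d$ and in these two counts.

## 3 A Global Trust Region from the Sinkhorn Step

### 3.1 Problem formulation

**Assumption 1.** The map $c$ is an arbitrary occupancy map, $R\ge1$, and $\varepsilon,\beta\in(0,1)$. The domain $K\subseteq B_R$ is nonempty, compact and convex.

The set $K$ represents known restrictions such as joint limits. Let $\bar M$ be $M$ clipped to $[-R,R]$. Clipping only merges probabilities within $\Phi(-R)$ of $0$ or of $1$.

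**Definition 1 (Decomposition).** An *$\varepsilon$-decomposition* of $K$ consists of compact convex cells $E_1,\dots,E_Q$ with union $K$, and labels $b_1,\dots,b_Q$, such that
$$|\bar M(x)-b_j|\le\varepsilon R\qquad\text{for every }j\text{ and every }x\in E_j.$$

Cells may overlap. The bound must hold at every point, because a small exceptional set could hide the only passage or a wall across it. The Lipschitz property alone gives $Q\le(3/\varepsilon)^d$.

### 3.2 Trust region formulation

**Definition 2 (Probing batch).** Draw $x_1,\dots,x_N\sim\mathcal N(0,I_d/2)$. Give each point $N$ orthoplexes $\{\pm rOe_1,\dots,\pm rOe_d\}$, where $O$ is a Haar orthogonal matrix and $r$ is distributed as $\|Z\|$. All draws are independent. The resulting $m=2dN$ vertices are the probe vectors $\xi_{ij}$. Set
$$C_{ij}=-\log\Big(1-\tfrac12\,c\big(x_i+\xi_{ij}/\sqrt2\big)\Big),$$
and compute $S_1,\dots,S_N$ by (1).

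For a binary map, this cost is a constant multiple of the occupancy. Fix
$$\theta=\frac{\varepsilon R}{4},\qquad \gamma=\frac{\varepsilon\phi(R)}{48},\qquad p=\frac{e^{-3R^2}}{8},\qquad h(t)=(|t|-\theta)_+^2 .$$

**Definition 3 (Global trust region).** With $u_i=S_i/\max(\|S_i\|,\gamma)$, put
$$H(v)=\frac1N\sum_{i=1}^N h(\langle u_i,v\rangle),\qquad D=\{v\in\mathbb R^d: H(v)\le p\theta^2\}.$$

The set $D$ is closed, convex and symmetric.

**Theorem 1 (Global trust region).** *There is an absolute constant $C_0$ such that, under Assumption 1 and with $N=\lceil C_0e^{7R^2}\varepsilon^{-6}\log(e/\beta)\rceil$, the following hold.*

*(a) With probability at least $1-\beta$, all pairs $x,y\in B_R$ with $y-x\in D$ satisfy $|\bar M(y)-\bar M(x)|\le\varepsilon R$.*

*(b) For every outcome of the batch, $\Pr_Z(\varepsilon Z/16\in D)\ge1/2$.*

The ball $B_{\varepsilon R}$ also has property (a), but it contains Gaussian vectors only at scale $\varepsilon R/\sqrt d$. The scale in (b) does not depend on $d$, and this bounds the number of translates needed to cover $K$.

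**Theorem 2 (Dimension-free decomposition).** *Under Assumption 1, there is an algorithm that returns*
$$Q\le\exp\big(O(R^2/\varepsilon^2)\big)$$
*labeled cells, which form an $\varepsilon$-decomposition of $K$ with probability at least $1-\beta$. Each cell is the intersection of $K$ with a translate of one trust region.*

*The algorithm makes $O(d\,e^{14R^2}\varepsilon^{-12}\log^2(e/\beta))$ checks, all chosen before any answer is seen. It computes one Sinkhorn Step and solves $e^{O(R^2/\varepsilon^2)}\log(e/\beta)$ convex feasibility problems.*

Nothing is assumed about the number, shape or intrinsic dimension of the obstacles.

## 4 Global Motion Planning

### 4.1 Planning objective

For $t=0,\dots,T$, with $T\ge1$, let $c_t$ be an occupancy map with clipped margin $\bar M_t$.

**Assumption 2.** Each waypoint is restricted to a nonempty compact convex set $K_t\subseteq\mu_t+B_R$, where $R\ge1$. The risk costs $\psi_t:\mathbb R\to[0,\infty]$ are nonincreasing. The transition costs $\ell_t:\mathbb R^d\times\mathbb R^d\to[0,\infty]$ are convex and lower semicontinuous. All these data are known, and the maps $c_t$ are available through checks.

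The reference trajectory $(\mu_t)$ is arbitrary, so the distance from start to goal is unrestricted. We seek
$$F^*=\inf_{x_t\in K_t}F(x),\qquad F(x)=\sum_{t=0}^T\psi_t\big(\bar M_t(x_t)\big)+\sum_{t=0}^{T-1}\ell_t(x_t,x_{t+1}).\tag{2}$$
Singletons $K_0$ and $K_T$ fix the start and goal. Infinite values of $\psi_t$ impose chance constraints. Infinite values of $\ell_t$ impose speed limits, or linear dynamics with convex control limits. Under such constraints, an early choice of passage can decide feasibility arbitrarily far ahead.

### 4.2 Planning over cells

Once a cell is chosen for each waypoint, the remaining problem is convex. There are exponentially many such *words* of cells as $T$ grows, and the continuous state couples all their letters. We remove this dependence with overlapping windows.

Fix an integer $k\ge1$. For $i=0,\dots,\lceil T/k\rceil$ define
$$\chi_i(t)=\Big(1-\frac{|t-ik|}{k}\Big)_+,\qquad \mathcal T_i=\{t\in\{0,\dots,T\}:|t-ik|\le k\}.$$
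Then $\sum_i\chi_i(t)=1$ for $0\le t\le T$.

> **Algorithm 1: Global planning via the Sinkhorn Step**
>
> 1. For each $t$, compute an $(\varepsilon/2)$-decomposition $(E_{t,j},b_{t,j})_j$ of $K_t$ by Theorem 2, centered at $\mu_t$ and with failure probability $\beta/(T+1)$.
> 2. For each $i$ and each word $w=(w_t)_{t\in\mathcal T_i}$, solve
> $$v_i(w)=\min_{z_t\in E_{t,w_t}}\ \sum_{t<T:\ \chi_i(t)>0}\chi_i(t)\,\ell_t(z_t,z_{t+1}).$$
> 3. By dynamic programming, find a word $w=(w_0,\dots,w_T)$ that minimizes
> $$\widetilde F(w)=\sum_t\psi_t\big(b_{t,w_t}+\varepsilon R/2\big)+\sum_i v_i\big(w|_{\mathcal T_i}\big).$$
> 4. Let $z^i$ be the minimizer in window $i$ for this word. Return
> $$x_t=\sum_i\chi_i(t)\,z^i_t,\qquad y_{t+1}=\sum_i\chi_i(t)\,z^i_{t+1},\qquad y_0=x_0 .$$

**Theorem 3 (Main result).** *Suppose that Assumption 2 holds, $F^*<\infty$, and $\varepsilon,\beta\in(0,1)$. With probability at least $1-\beta$, Algorithm 1 returns $x_t,y_t\in K_t$ with $\|x_t-y_t\|\le2R/k$ and*
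$$\sum_{t=0}^T\psi_t\big(\bar M_t(x_t)+\varepsilon R\big)+\sum_{t=0}^{T-1}\ell_t(x_t,y_{t+1})\ \le\ F^*.\tag{3}$$
*In the first sum, each $x_t$ may be replaced by any point of the segment $[x_t,y_t]$.*

*The algorithm uses one Sinkhorn Step per waypoint and one parallel round of*
$$O\big(T\,d\,e^{14R^2}\varepsilon^{-12}\log^2(eT/\beta)\big)$$
*checks. It solves at most $T\log(eT/\beta)\,e^{O(kR^2/\varepsilon^2)}$ further convex programs, each involving at most $2k+1$ waypoints.*

So the plan is as cheap as the global optimum, up to two tolerances. The margin may drop by $\varepsilon R$, and each transition ends within $2R/k$ of the next waypoint. Neither tolerance grows with $T$ or $d$, and the limits $K_t$ hold exactly. The second tolerance is the bounded discontinuity used in kinodynamic search [10].

For the objective of [1], no discontinuity is needed. Take the GP cost $\ell_t(x,y)=\frac12\|\Sigma_t^{-1/2}(A_tx-y)\|^2$, with $\Sigma_t^{-1}\preceq\Lambda I$, and take $\psi_t(s)=\eta\Phi(-s)$. Then $F$ is the MPOT objective with its state cost averaged over the tracking error, up to a clipping error of $\eta\Phi(-R)$ per waypoint. Each $\psi_t$ is $\eta$-Lipschitz, so (3) and the triangle inequality give
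$$F(x)\le\Big(\sqrt{F^*}+\frac{R\sqrt{2T\Lambda}}{k}\Big)^2+\eta\varepsilon R(T+1).$$

### 4.3 Roadmaps and shortest paths

Now fix one occupancy map. Call a continuous path in $K$ *$\kappa$-safe* if $M\ge\kappa$ at every point on it.

**Corollary 1.** *Let Assumption 1 hold, with $\varepsilon<1/4$ and $|\kappa|\le R/2$. Each of the following succeeds with probability at least $1-\beta$.*

*(a) One can compute $e^{O(R^2/\varepsilon^2)}$ convex cells whose union $\mathcal U$ satisfies*
$$\{x\in K:M(x)\ge\kappa\}\subseteq\mathcal U\subseteq\{x\in K:M(x)\ge\kappa-2\varepsilon R\}.\tag{4}$$
*Their intersection graph is a complete roadmap. For every pair of points joined by a $\kappa$-safe path, of any length, it yields a $(\kappa-2\varepsilon R)$-safe polygonal path.*

*(b) Given $L>0$ and two points joined by a $\kappa$-safe path of length at most $L$, one can find a $(\kappa-2\varepsilon R)$-safe path between them of length at most $(1+\varepsilon)L$. This takes $(1+L/R)\,e^{O(R^2/\varepsilon^4)}\log(e/\beta)$ convex programs.*

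*In both cases the number of checks obeys the bound of Theorem 2.*

The corollary also applies without physical noise, if the checker is padded. Let $\mathcal O$ be a closed obstacle set, and let $\mathcal V$ be compact and symmetric with $\Pr(Z\in\mathcal V)\ge\Phi(\kappa)$. Take $c=\mathbf 1_{\mathcal O+\mathcal V}$. Points outside $\mathcal O+\mathcal V+\mathcal V$ have margin at least $\kappa$, and points of $\mathcal O$ have margin at most $-\kappa$. Hence, if $\varepsilon R<\kappa$ and some path avoids $\mathcal O+\mathcal V+\mathcal V$, the returned path avoids $\mathcal O$ exactly.

## 5 Lower Bounds

**Theorem 4.** *Let $R\ge1$, $0<\varepsilon\le1/400$ and $d=\lfloor (R/(100\varepsilon))^2\rfloor$. There are a binary occupancy map and a level $\kappa\in[0,R/2]$ for which (a) and (b) hold.*

*(a) For $K=B_R$, every family of convex sets whose union satisfies (4) has at least $e^{d/8}=e^{\Omega(R^2/\varepsilon^2)}$ members.*

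*(b) Suppose that $K$ is accessed through Euclidean projections and contains a point of margin at least $\kappa$. Any algorithm that finds a point of $K$ with margin at least $\kappa-2\varepsilon R$, with probability at least $1/2$ for every such $K$, needs $\frac12e^{d/8}-1$ projections in the worst case.*

*Separately, let $R\ge16$, $d\ge4R^2$ and $K=B_R$.*

*(c) Suppose that a planner returns a $0$-safe path with probability at least $1/2$ whenever an $(R/4)$-safe path joins the start and goal. In the worst case over binary maps, it needs at least*
$$\max\Big\{\tfrac12e^{R^2/256},\ \frac{d-1}{128}\Big\}-1$$
*checks.*

By (a) and Corollary 1, the worst-case number of convex cells over all dimensions is $\exp(\Theta(R^2/\varepsilon^2))$. Part (b) shows that this cost is also paid by algorithms that build no decomposition. Part (c) shows that neither the linear dependence on $d$ nor the exponential dependence on $R^2$ can be dropped from the number of checks.

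**Limitations.** These are complexity results, and the constants are far from practical. The cell count improves on a grid when $d$ is large compared with $R^2/\varepsilon^2$. In that regime the total tracking error, about $\sqrt d$, exceeds the detour. An accurately controlled seven-joint arm is not in this regime. Chance constraints are imposed at each time separately. We do not show that the factor $k$ in Theorem 3, or the power $\varepsilon^{-4}$ in Corollary 1(b), is necessary. Finally, Algorithm 1 differs from MPOT, and our results do not establish global convergence of MPOT itself. The proof also works for row-wise softmax weights, so the gain comes from the Gaussian batch and does not require the column constraint.

## 6 Conclusions and Broader Impacts

Under Gaussian tracking error, every obstacle set admits an approximate convex decomposition whose size depends only on the detour-to-noise ratio and the accuracy. One Sinkhorn Step supplies the shape of its cells, and global planning over them costs nearly linear work in the horizon. The decomposition applies to any bounded function smoothed by Gaussian noise, so it may be useful outside robotics. Nonlinear dynamics remain open. The safety guarantees depend on the noise model, and should not be assumed for a system whose errors have a different law.

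## A Theoretical Analysis & Proofs

We first study the Sinkhorn Step with infinitely many probes, and then control the errors of a finite batch. The planning results and lower bounds follow.

### A.1 The limiting direction field

Let $\mathcal I(a)=\phi(\Phi^{-1}(a))$, with $\mathcal I(0)=\mathcal I(1)=0$. This function is symmetric about $1/2$, and it is concave because $\mathcal I''=-1/\mathcal I$. The next lemma is standard [9].

**Lemma 1.** *If $f:\mathbb R^d\to[0,1]$ is measurable, then $\|\mathbb E f(Z)Z\|\le\mathcal I(\mathbb E f(Z))$.*

*Proof.* We may assume $0<\mathbb Ef(Z)<1$. Fix a unit vector $e$, and choose $t$ with $\Phi(-t)=\mathbb Ef(Z)$. Pointwise,
$$\big(f(Z)-\mathbf 1\{\langle Z,e\rangle\ge t\}\big)\big(\langle Z,e\rangle-t\big)\le0.$$
Taking expectations gives $\mathbb E f(Z)\langle Z,e\rangle\le\phi(t)$. ∎

Since $\nabla P(x)=\mathbb E[(1-c(x+Z))Z]$, this also shows that $M$ is $1$-Lipschitz.

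Split the tracking error into two independent halves. Let $X\sim\mathcal N(0,I_d/2)$ and define
$$g(x)=\mathbb E\,c(x+Z/\sqrt2),\qquad G(x)=-\nabla g(x)=-\sqrt2\,\mathbb E\big[c(x+Z/\sqrt2)Z\big].$$
Then $P(z)=1-\mathbb Eg(z+X)$ and $\nabla P(z)=\mathbb EG(z+X)$. Lemma 1 and Jensen's inequality give
$$\|G\|\le\sqrt2\,\mathcal I(g)<1,\qquad \mathbb E\|G(z+X)\|\le\sqrt2\,\phi(M(z)).\tag{5}$$
The limiting step and its normalization are
$$\bar S(x)=\frac{\mathbb E\big[(1-\frac12c(x+Z/\sqrt2))Z\big]}{1-\frac12g(x)}=\frac{G(x)}{\sqrt2\,(2-g(x))},\qquad \bar u(x)=\frac{\bar S(x)}{\max(\|\bar S(x)\|,\gamma)}.$$
In particular, $\bar u=G/\|G\|$ wherever $\|G\|\ge3\gamma$.

**Lemma 2 (Key lemma).** *If $x,y\in B_R$ and $\bar M(y)-\bar M(x)\ge\varepsilon R$, then $v=y-x$ satisfies*
$$\mathbb E\,h(\langle\bar u(X),v\rangle)\ge4p\theta^2 .$$

*Proof.* Here $M$ is nonconstant, hence finite and smooth. Also $M(x)\le\bar M(x)<\bar M(y)\le M(y)$. So on some subsegment of $[x,y]$, the function $M$ passes from $\bar M(x)$ to $\bar M(y)$ while staying between these values. The mean value theorem gives a point $z\in B_R$ with
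$$|M(z)|\le R,\qquad\langle\nabla M(z),v\rangle\ge\varepsilon R.$$
Put $a=\phi(M(z))\ge\phi(R)$. Since $\nabla P(z)=a\nabla M(z)$,
$$\mathbb E\langle G(z+X),v\rangle\ge\varepsilon Ra .$$

At every point of $\mathbb R^d$,
$$\langle G,v\rangle\le6\gamma R+\theta\|G\|+\big(|\langle\bar u,v\rangle|-\theta\big)_+ .$$
If $\|G\|<3\gamma$, the first term suffices, because $\|v\|\le2R$. Otherwise $G=\|G\|\bar u$ with $\|G\|<1$, and the last two terms suffice. Evaluate this inequality at $z+X$, take expectations, and use (5):
$$\mathbb E\big(|\langle\bar u(z+X),v\rangle|-\theta\big)_+\ge\varepsilon Ra\Big(1-\frac18-\frac{\sqrt2}{4}\Big)\ge2\theta\phi(R).$$

The likelihood ratio of $z+X$ to $X$ is $e^{2\langle z,X\rangle-\|z\|^2}$. Its second moment is $e^{2\|z\|^2}\le e^{2R^2}$. By Cauchy–Schwarz,
$$\mathbb E\,h(\langle\bar u(X),v\rangle)\ge4\theta^2\phi(R)^2e^{-2R^2}=\frac2\pi\theta^2e^{-3R^2}\ge4p\theta^2 .\qquad∎$$

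### A.2 The finite Sinkhorn Step

Write $\Delta=\sqrt{\log(e/\beta)/N}$.

**Lemma 3.** *With probability at least $1-\beta/2$,*
$$\frac1N\sum_{i=1}^N\|u_i-\bar u(x_i)\|=O(\Delta/\gamma).$$

*Proof.* On $\mathbb R^m$, use the inner product $\langle a,b\rangle_m=\frac1m\sum_ja_jb_j$ and its norm $\|\cdot\|_m$. Let $\omega_i^2$ be the average of $r^2/d$ over the orthoplexes of row $i$. Then $\mathbb E\omega_i^2=1$ and $\frac1m\sum_j\xi_{ij}\xi_{ij}^\top=\omega_i^2I_d$. By Cauchy–Schwarz,
$$\Big\|\frac1m\sum_ja_j\xi_{ij}\Big\|\le\omega_i\|a\|_m\qquad\text{for all }a\in\mathbb R^m.\tag{6}$$

*Step 1: uncoupled rows.* Put $\Gamma_{ij}=e^{-C_{ij}}\in[\frac12,1]$ and
$$U_{ij}=\frac{\Gamma_{ij}}{\frac1m\sum_l\Gamma_{il}}\in[\tfrac12,2],\qquad S_i^0=\frac1m\sum_jU_{ij}\xi_{ij}=\frac{\frac1m\sum_j\Gamma_{ij}\xi_{ij}}{\frac1m\sum_j\Gamma_{ij}}.$$
Each $\xi_{ij}$ is standard Gaussian. Given $x_i$, the last numerator and denominator are therefore unbiased for those in the definition of $\bar S(x_i)$.

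Each is an average over $N$ independent orthoplexes. The contribution of one orthoplex has second moment at most $1$; for the numerator, this is (6) applied to that orthoplex. So both have root mean square error at most $N^{-1/2}$. The denominators are at least $1/2$ and the limiting numerator has norm at most $1$. Hence
$$\mathbb E\|S_i^0-\bar S(x_i)\|\le6/\sqrt N.\tag{7}$$

*Step 2: the column constraint.* Let $V=NmW^*$, so that every row and column of $V$ has mean $1$. Since $V$ is a scaling of $\Gamma$,
$$\tfrac14V_{ij'}V_{i'j}\le V_{ij}V_{i'j'}\le4V_{ij'}V_{i'j}.$$
Averaging over $i'$ and $j'$ gives $V_{ij}\in[\frac14,4]$.

Write $\log(V_{ij}/U_{ij})=a_i+b_j$, with $\sum_jb_j=0$. For $s,t\in[\frac14,4]$,
$$(s-t)\log(s/t)\ge\tfrac14\max\{(s-t)^2,\ \log^2(s/t)\}.$$
Apply this to $s=V_{ij}$ and $t=U_{ij}$, and average over $j$. The row $V_i-U_i$ has mean zero, and the mean of $(a_i+b_j)^2$ is at least $\|b\|_m^2$. Thus
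$$\langle V_i-U_i,b\rangle_m\ge\tfrac14\max\{\|V_i-U_i\|_m^2,\ \|b\|_m^2\}.$$
The first bound gives $\|V_i-U_i\|_m\le4\|b\|_m$. Averaging the second over $i$ gives $\|b\|_m\le4\|\mathbf 1-\bar U\|_m$, where $\bar U=\frac1N\sum_iU_i$. With (6), we obtain for every $i$
$$\|S_i-S_i^0\|\le16\,\omega_i\|\bar U-\mathbf 1\|_m.\tag{8}$$

*Step 3: concentration.* The rows $U_i$ are independent and identically distributed. Their law is invariant under permutations of the orthoplexes, and under signed coordinate permutations within each one. These symmetries act transitively on the columns, so $\mathbb EU_i=\mathbf 1$.

Since $\|U_i-\mathbf 1\|_m\le1$, we have $\mathbb E\|\bar U-\mathbf 1\|_m\le N^{-1/2}$. Changing one row changes $\|\bar U-\mathbf 1\|_m$ by at most $2/N$. McDiarmid's inequality therefore gives $\|\bar U-\mathbf 1\|_m\le C_1\Delta$ with probability at least $1-\beta/4$, for an absolute constant $C_1$.

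The map $S\mapsto S/\max(\|S\|,\gamma)$ projects $S/\gamma$ onto the unit ball, so it is $1/\gamma$-Lipschitz. On the preceding event, (8) gives
$$\|u_i-\bar u(x_i)\|\le\min\Big\{2,\ \frac{\|S_i^0-\bar S(x_i)\|+16C_1\omega_i\Delta}{\gamma}\Big\}.$$
Without conditioning, the right-hand sides are independent and lie in $[0,2]$. By (7) they have mean $O(\Delta/\gamma)$. Hoeffding's inequality bounds their average by $O(\Delta/\gamma)$ with probability at least $1-\beta/4$. A union bound completes the proof. ∎

**Proof of Theorem 1.** (a) On $[-2R,2R]$, the function $h$ is $4R$-Lipschitz and takes values in $[0,4R^2]$. Consider
$$\mathcal E=\sup_{\|v\|\le2R}\Big(\mathbb Eh(\langle\bar u(X),v\rangle)-\frac1N\sum_ih(\langle\bar u(x_i),v\rangle)\Big).$$
Symmetrization bounds $\mathbb E\mathcal E$ by twice the Rademacher average of this class. Composition with an $L$-Lipschitz function multiplies a Rademacher average by at most $L$ [11, Lemmas 26.2 and 26.9]. With independent uniform signs $\sigma_i$, this gives
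$$\mathbb E\mathcal E\le2\cdot4R\cdot2R\cdot\mathbb E\Big\|\frac1N\sum_i\sigma_i\bar u(x_i)\Big\|\le\frac{16R^2}{\sqrt N}.$$
By McDiarmid's inequality, $\mathcal E=O(R^2\Delta)$ with probability at least $1-\beta/2$.

Replacing $\bar u(x_i)$ by $u_i$ changes the $i$th term by at most $8R^2\|u_i-\bar u(x_i)\|$. By Lemma 3, with probability at least $1-\beta$,
$$H(v)\ge\mathbb Eh(\langle\bar u(X),v\rangle)-O(R^2\Delta/\gamma)\qquad\text{for all }\|v\|\le2R.$$
Our choice of $N$ makes the error $O(C_0^{-1/2}\varepsilon^2R^2e^{-3R^2})$. For large $C_0$ this is at most $2p\theta^2$. If $|\bar M(y)-\bar M(x)|\ge\varepsilon R$, then Lemma 2 and the evenness of $H$ give $H(y-x)\ge2p\theta^2$. Hence $y-x\notin D$.

(b) For a standard normal variable $\zeta$ and $a\ge0$,
$$\mathbb E(|\zeta|-a)_+^2=2\int_0^\infty t^2\phi(a+t)\,dt\le e^{-a^2/2}.$$
We have $\|u_i\|\le1$ and $\varepsilon/16=\theta/(4R)$. Therefore
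$$\mathbb E_ZH(\varepsilon Z/16)\le\frac{\theta^2}{16R^2}e^{-8R^2}\le\frac{p\theta^2}{2}.$$
Markov's inequality proves (b). ∎

### A.3 The decomposition

**Proof of Theorem 2.** We construct a $2\varepsilon$-decomposition; halving $\varepsilon$ then gives the theorem. Apply Theorem 1 with failure probability $\beta/3$, and condition on the batch. Put $D_0=D/6$, $s=\varepsilon/96$ and $Y=sZ$, so that $\Pr(Y\in D_0)\ge1/2$.

*Counting.* We use the Gaussian packing argument from the proof of the dual Sudakov inequality [12, Section 3.3]. For $a\in B_R$, symmetry of $D_0$ gives
$$\Pr(Y\in a+D_0)=e^{-\|a\|^2/(2s^2)}\,\mathbb E\big[\mathbf 1_{D_0}(Y)\cosh(\langle a,Y\rangle/s^2)\big]\ge\tfrac12e^{-R^2/(2s^2)}=:\pi_0 .$$
Call a subset of $K$ *separated* if no difference of two distinct members lies in $2D_0$. The translates of $D_0$ by its members are disjoint, so it has at most $1/\pi_0$ members.

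*Finding centers.* Draw $\lceil\pi_0^{-1}\log(3/(\pi_0\beta))\rceil$ independent copies $Y_l$ of $Y$. Whenever $K\cap(Y_l+D_0)$ is nonempty, choose a candidate point in it. Greedily select a maximal separated subset $a_1,\dots,a_Q$ of the candidates. Then $Q\le1/\pi_0$. Set $E_j=K\cap(a_j+D)$.

For the analysis, fix a maximal separated subset $\mathcal A$ of $K$. With probability at least $1-\beta/3$, each set $a+D_0$ with $a\in\mathcal A$ contains some $Y_l$. On this event:

- every point of $K$ differs from a member of $\mathcal A$ by an element of $2D_0$;
- every member of $\mathcal A$ differs from a candidate by an element of $2D_0$;
- every candidate differs from some $a_j$ by an element of $2D_0$.

Since $6D_0=D$, the cells cover $K$.

*Labels.* We have
$$P(a_j)=\mathbb E\big[(1-c(Z))\,e^{\langle a_j,Z\rangle-\|a_j\|^2/2}\big],$$
and the integrand has second moment at most $e^{R^2}$. Take one independent Gaussian sample of size $O(e^{2R^2}\varepsilon^{-2}\log(3/(\pi_0\beta)))$. By the median of means and a union bound, it estimates every $P(a_j)$ within $\varepsilon\phi(R)$, with probability at least $1-\beta/3$.

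Clip each estimate to $[\Phi(-R),\Phi(R)]$ and apply $\Phi^{-1}$ to obtain $b_j$. This operation is $1/\phi(R)$-Lipschitz, so $|b_j-\bar M(a_j)|\le\varepsilon\le\varepsilon R$. Theorem 1(a) then gives $|\bar M-b_j|\le2\varepsilon R$ on $E_j$.

The checks consist of the $2dN^2$ probes and this last sample. Their number obeys the stated bound, and their locations depend on no answer. ∎

### A.4 Planning

**Proof of Theorem 3.** With probability at least $1-\beta$, all the decompositions are valid. For $x\in E_{t,j}$, monotonicity of $\psi_t$ then gives
$$\psi_t\big(\bar M_t(x)+\varepsilon R\big)\le\psi_t\big(b_{t,j}+\varepsilon R/2\big)\le\psi_t\big(\bar M_t(x)\big).\tag{9}$$
If $t<T$ and $\chi_i(t)>0$, then both $t$ and $t+1$ belong to $\mathcal T_i$. So all expressions in Algorithm 1 are defined, with zero-weight terms omitted. The window minima are attained, by compactness and lower semicontinuity.

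*The discrete optimum is at most $F^*$.* Take any trajectory with $x^*_t\in K_t$, and a word $w^*$ of cells that contain its waypoints. Its restriction to each window is feasible for that window's program. Since the weights sum to one,
$$\sum_iv_i(w^*|_{\mathcal T_i})\le\sum_{t<T}\ell_t(x_t^*,x_{t+1}^*).$$
With (9), this gives $\widetilde F(w^*)\le F(x^*)$. Hence the selected word $w$ satisfies $\widetilde F(w)\le F^*$.

*Blending does not increase the cost.* Both $x_t$ and $y_t$ are convex combinations of points of $E_{t,w_t}$. So the segment $[x_t,y_t]$ lies in that cell. The pair $(x_t,y_{t+1})$ uses the same weights in both coordinates, and convexity gives
$$\sum_{t<T}\ell_t(x_t,y_{t+1})\le\sum_{t<T}\sum_i\chi_i(t)\,\ell_t(z_t^i,z_{t+1}^i)=\sum_iv_i(w|_{\mathcal T_i}).$$
Together with the first inequality of (9), this bounds the left side of (3) by $\widetilde F(w)$. The same holds for any choice of points on the segments $[x_t,y_t]$.

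*The discontinuities are small.* Let $t<T$ and $ik\le t<(i+1)k$. From $t$ to $t+1$, the weight $\chi_i$ falls by $1/k$, the weight $\chi_{i+1}$ rises by $1/k$, and all other weights stay zero. Thus
$$x_{t+1}-y_{t+1}=\frac{z^{i+1}_{t+1}-z^i_{t+1}}{k},$$
which has norm at most $2R/k$.

*Complexity.* Let $Q$ bound the number of cells at each time. Step 2 solves at most $(T/k+2)Q^{2k+1}$ programs. Each term of $\widetilde F$ depends on at most $2k+1$ consecutive letters. Dynamic programming that stores the last $2k$ letters therefore uses $O(TQ^{2k+1})$ transitions. Theorem 2 accounts for Step 1. ∎

**Proof of Corollary 1.** The levels $\kappa$, $\kappa-\varepsilon R$ and $\kappa-2\varepsilon R$ lie in $(-R,R)$. At these levels, $M$ and $\bar M$ have the same superlevel sets.

(a) In an $\varepsilon$-decomposition, keep the cells with $b_j\ge\kappa-\varepsilon R$. Their union satisfies (4). A $\kappa$-safe path is connected and is covered by these finitely many closed cells. Hence a chain of intersecting cells joins its endpoints. Choose a point in each consecutive intersection. By convexity, the resulting polygonal path lies in $\mathcal U$.

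(b) Put $T=\lceil L/(\varepsilon R)\rceil$ and $k=\lceil2/\varepsilon^2\rceil$. Let $K_0$ and $K_T$ be the two endpoints, and let $K_t=K$ otherwise. Let $\psi_t$ be zero on $[\kappa,\infty)$ and infinite elsewhere. Let $\ell_t(x,y)$ be zero when $\|x-y\|\le L/T$ and infinite otherwise. Sampling the given path by arc length shows that $F^*=0$. One decomposition of $K$, intersected with each $K_t$, serves all times.

By Theorem 3, the segments $[y_t,x_t]$ have margin at least $\kappa-\varepsilon R$. The segments $[x_t,y_{t+1}]$ have length at most $L/T\le\varepsilon R$, so their margin is at least $\kappa-2\varepsilon R$. Since $y_T=x_T$, the path $x_0,y_1,x_1,\dots,y_T$ has length at most
$$L+(T-1)\frac{2R}{k}\le(1+\varepsilon)L.\qquad∎$$

### A.5 Lower bounds

We use three classical facts.

1. If $u$ is uniform on the unit sphere of $\mathbb R^n$, $\|e\|=1$ and $t\ge0$, then $\Pr(\langle u,e\rangle\ge t)\le e^{-nt^2/2}$ [13].
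2. A smooth set of standard Gaussian measure $a$ has Gaussian surface area at least $\mathcal I(a)$. This is Gaussian isoperimetry [12].
3. Under the density proportional to $e^{t\langle u,e\rangle}$ on the unit sphere of $\mathbb R^d$, with $t>0$, the mean of $\langle u,e\rangle$ is $A_d(t)=I_{d/2}(t)/I_{d/2-1}(t)$, where $I_\nu$ is the modified Bessel function [14].

The recurrence $I_{\nu-1}(t)=(2\nu/t)I_\nu(t)+I_{\nu+1}(t)$ gives $1/A_d(t)=d/t+A_{d+2}(t)\le d/t+1$. Hence $A_d(t)\ge t/(d+t)$.

**Proof of Theorem 4.** For (a) and (b), the choice of $d$ ensures $d\ge4R^2$ and $d\ge16$. Let $s$ be the median of $\|Z\|$. A median lies within one standard deviation of the mean, so $|s^2-d|\le\sqrt{2d}$. In particular $\sqrt d/2\le s\le\sqrt{2d}$.

Take $c=\mathbf 1_{B_s}$. Then $P$ and $M$ depend only on $r=\|x\|$, and $M(0)=0$. By the divergence theorem, $P'(r)$ equals $A_d(rs)$ times the surface area of $B_s$ weighted by the density of $\mathcal N(x,I_d)$. Facts 2 and 3 give
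$$M'(r)=\frac{P'(r)}{\mathcal I(P(r))}\ge\frac{rs}{d+rs}\ge\frac{r}{4\sqrt d}\qquad(0<r\le R).$$
Set $\kappa=M(R/2)$. It lies in $[0,R/2]$ because $M$ is $1$-Lipschitz. Integration gives
$$\kappa-M(R/4)\ge\frac{3R^2}{128\sqrt d}>2\varepsilon R.$$
So every point of margin at least $\kappa-2\varepsilon R$ lies outside $B_{R/4}$.

(a) Each convex set in the family avoids $B_{R/4}$. It therefore lies in a half-space $\{\langle e,x\rangle\ge R/4\}$ with $\|e\|=1$. By Fact 1, it covers at most a fraction $e^{-d/8}$ of the sphere of radius $R/2$. The family must cover this whole sphere.

(b) Let $K_u=\operatorname{conv}(B_{R/4}\cup\{Ru/2\})$, with $u$ uniform on the unit sphere. It contains a point of margin $\kappa$. Suppose that $\|z\|>R/4$ and $\langle u,z/\|z\|\rangle\le1/2$. Then $K_u$ lies in the half-space $\{x:\langle x,z/\|z\|\rangle\le R/4\}$. So $z\notin K_u$, and $z$ has the same projection onto $K_u$ as onto $B_{R/4}$.

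Fix the randomness of an algorithm that makes at most $q$ projections, and run it on $B_{R/4}$. Its queries and output determine at most $q+1$ directions. Unless one of them has inner product greater than $1/2$ with $u$, the run on $K_u$ is identical and fails. The success probability is thus at most $(q+1)e^{-d/8}$.

(c) Let $u$ be a uniform unit vector orthogonal to $e_1$. Take the obstacle
$$\mathcal O_u=\{x:\ |x_1|\le R/4,\ \ \langle u,x\rangle\le R/4,\ \ \|x\|\le2\sqrt d\},$$
which is a wall with a hidden opening. The start and goal are $\mp Re_1/2$. Consider the path that moves by $Ru/2$, then by $Re_1$, then by $-Ru/2$. It stays in $B_R$. Each of its points has distance $R/4$ from a half-space containing $\mathcal O_u$, so it is $(R/4)$-safe.

Any path from start to goal has a first point $x$ with $x_1=0$. If $\langle u,x\rangle\le R/8$, then
$$P(x)\le2\Phi(-R/4)+\Phi(-R/8)+\Pr\big(\|Z\|>\tfrac32\sqrt d\big)\le2\Phi(-4)+\Phi(-2)+\tfrac49<\tfrac12 .$$
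By Fact 1, any fixed path in $B_R$ is therefore $0$-safe with probability at most $e^{-(d-1)/128}\le e^{-R^2/256}$ over $u$.

Fix the randomness of a planner that makes at most $q$ checks. It has at most $2^q$ possible outputs, so it succeeds with probability at most $2^qe^{-(d-1)/128}$. This proves the bound linear in $d$.

Finally, run the planner on the wall defined without the condition involving $u$. A check at $z$ distinguishes this wall from $\mathcal O_u$ only if $\|z\|\le2\sqrt d$ and $\langle u,z\rangle>R/4$. By Fact 1, this has probability at most $e^{-(d-1)R^2/(128d)}\le e^{-R^2/256}$. A union bound over the checks and the output bounds the success probability by $(q+1)e^{-R^2/256}$. ∎

## B Related Works

**Global motion planning.** Roadmaps and kinodynamic grids give completeness and near-optimality, with worst-case bounds exponential in the dimension [2–5]. Monte Carlo motion planning handles Gaussian tracking error by combining a deterministic planner with estimates of collision probability [15]. Covering free space by convex regions and planning over their graph are established ideas [16, 17]. Theorem 2 supplies a dimension-free bound on the number of regions, and a construction from collision checks. We know of no earlier completeness or global optimality guarantee for arbitrary obstacles under Gaussian tracking error whose exponent is independent of both dimension and horizon. The windows in Algorithm 1 draw on shifting schemes [18] and overlapping decompositions in optimal control [19].

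**Sampling-based optimization.** The Sinkhorn Step and its rotated polytopes are due to [1]. Le [6] relates the linearized polytope update to a smoothed gradient for bounded measurable costs, and obtains a conditional stationarity bound. Recent global and semi-global analyses of sampling-based optimizers [20–22] target the unsmoothed minimizer, under structural conditions such as its uniqueness. We study the noise-averaged problem, and assume only that the occupancy map is bounded and measurable.

**Dimension reduction under Gaussian noise.** The closest technique is that of De, Mossel and Neeman [23] and Diakonikolas et al. [24]. They use gradients of a smoothed black box at Gaussian points to identify a relevant subspace, and our batch follows this idea. Their guarantees hold on average over a Gaussian input, whereas planning needs accuracy at every point. Arulandu et al. [25] use a reduction to a subspace of bounded dimension to optimize a polynomial globally, and Eldan [26] derives structure from the small Gaussian width of a set of gradients. We replace the subspace by a convex trust region, which gives uniform control with the optimal exponent in the number of cells. The margin and its Lipschitz bound come from randomized smoothing [8, 9].
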